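# Understanding Lucky Nodes in Deep Networks at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much over-parameterization a *lucky node* costs. Such a node is already correlated with a latent variable at random initialization, and Tian, Yu, Chen and Ganguli use it as the seed that contrastive learning amplifies. First, we prove that **luck is sparsity**. For any distribution of binary images under sufficiently strong pixel noise, and any architecture with independent symmetric first-layer weights, the luckiest of $n$ nodes does essentially no better than a predictor that reads $O(\log n)$ clean pixels. The proof rests on a new channel comparison: $k$ nats of arbitrary information about a hidden sign pattern can be traded for $2.5k$ pixel queries. Second, in the symmetric binary hierarchical latent tree model with any polarity $\rho<1$, a node has constant correlation with a latent at height $l$ with probability at most $\exp(-\Omega(\rho^{-2l}))$. The exponent is optimal above the Kesten–Stigum threshold, so luck requires doubly exponential width. Third, on a random deep ReLU network above this threshold, the covariance operator learns the root at singly exponential width, where no root node is lucky.

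## 1. Introduction

Tian et al. (2020) explain feature emergence in contrastive self-supervised learning in two steps. An over-parameterized network contains lucky nodes that are selective for a latent variable at initialization. A *covariance operator* then amplifies their selectivity. They study both steps in a symmetric binary hierarchical latent tree model (SB-HLTM).

Their lucky-node theorem covers one layer, and its bound depends on how selective the layer below already is. They observe that selectivity tends to fall in higher layers, but give no rate. This suggests a question: **how wide must a network be to contain a lucky node for a deep latent, and could a better architecture make luck cheap?**

In this paper, we answer the question through one symmetry. A random network does not know which sign to attach to each pixel. Conditioning on an event of probability $e^{-k}$ gives it at most $k$ nats about these signs. It could spend them on guessing about $k$ individual signs, or on parities, majorities and other global features of the sign pattern. We show that under strong pixel noise the global strategies gain at most a constant factor over reading clean pixels. This holds for every data distribution.

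On the SB-HLTM we obtain the price of luck at every noise level. The luckiest of $n$ nodes at height $l$ has correlation $O(\rho^l\sqrt{l+\log n})$ with its latent. Above the Kesten–Stigum threshold, the locally connected ReLU network attains this up to a factor $\sqrt l$. The same network can be trained to recover the root at exponentially smaller width, so amplification does not need any node to be appreciably selective at the start.

## 2. Related Works

Besides Tian et al. (2020), the lottery ticket hypothesis (Frankle and Carbin, 2019) also assigns a central role to fortunate initialization. Buzaglo et al. (2024) bound from below the probability that a random network equals a narrow teacher. Our bounds go in the opposite direction and do not depend on the architecture.

Abbe et al. (2022) study the *mean-square* alignment of a random neuron with a target. Averaging over input sign flips is used there and by Abbe and Boix-Adserà (2022), and we borrow this starting point. On the tree, a second moment can exclude only singly exponential widths, so we need the far tail. Li and Mossel (2025) and Ren et al. (2026) give lower and upper bounds, respectively, for *training* on other hierarchical models.

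The closest predecessor of our channel comparison is the inequality of Samorodnitsky (2016) and Polyanskiy and Wu (2017). It says that independent weak observations of bits are no more informative than a sparse sample of exact bits. Ben-David and Blais (2020) apply it to non-adaptive queries. We follow its strategy of replacing one coordinate at a time. The new difficulty is that our observations have *arbitrarily dependent* errors, which each replacement must leave under control.

Our tree bound has an analogue at height one in the communication bounds of Hadar et al. (2019). For a known sign pattern, it corresponds to the information bound of Evans et al. (2000). The ReLU analysis uses compositional kernels (Cho and Saul, 2009; Daniely et al., 2016) and their nonnegative expansions (Liang and Tran-Bach, 2020). The deterministic depth asymptotics in Lemma 4 are known (Hayou et al., 2019).

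## 3. Overall framework

**Notation.** A latent $z$ is uniform on $\{\pm1\}$, and the network receives an input $x\in\{\pm1\}^N$. We write $\circ$ for the entrywise product and use natural logarithms. The input has *pixel polarity* $\rho\in(0,1)$ if
$$x=u\circ\xi,$$
where the *clean image* $u\in\{\pm1\}^N$ is arbitrarily correlated with $z$, and the $\xi_i$ are independent signs of mean $\rho$, independent of $(z,u)$. Equivalently, each pixel is replaced by a coin flip with probability $1-\rho$. The noise may come from the data or from augmentation.

As in the experiments of Tian et al., we measure a node $f$ by its normalized correlation
$$\mathrm{NC}(f):=|\mathrm{Corr}(f(x),z)|,$$
which is zero if $f(x)$ is constant.

**Definition 1 (Sign-symmetric node).** A random function $f:\{\pm1\}^N\to\mathbb R$, independent of the data, is *sign-symmetric* if $f(\epsilon\circ\cdot)$ has the same law as $f$ for every $\epsilon\in\{\pm1\}^N$.

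Suppose the weights attached to the pixels are independent, symmetric about zero, and independent of all other parameters. Then every node of the network is sign-symmetric, whatever the depth, widths, connectivity and activations. Weight sharing across pixels and normalization by data statistics are not covered.

**From luck to information.** Let $q$ be a distribution of sign patterns, and draw $\epsilon\sim q$ independently of the data. With $U$ the uniform distribution, define the *cost* and *value* of $q$ by
$$D(q):=\mathrm{KL}(q\,\|\,U),\qquad V(q):=\mathbb E\big[\mathbb E[z\mid\epsilon\circ x]^2\big].$$
Thus $V(q)$ is the largest squared correlation with $z$ that a function of $\epsilon\circ x$ can achieve.

**Theorem 1 (From luck to information).** *Let the pixel polarity be $\rho$, and let $0<c\le1$. Suppose $V(q)\ge c^2/5$ implies $D(q)\ge\Lambda$. Then every sign-symmetric node satisfies*
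$$\mathbb P(\mathrm{NC}(f)\ge c)\le 2^{17}c^{-6}\exp\!\big(-\tfrac12(1-\rho)^2\Lambda\big).$$

No boundedness or regularity of $f$ is assumed. All proofs are in the Appendix.

## 4. Luck is Sparsity

For a set $S$ of pixels, let $R(S):=\mathbb E[\mathbb E[z\mid u_S]^2]$ be the variance of $z$ explained by those clean pixels. Put $R_m:=\max_{|S|\le m}R(S)$. Our first main result converts cost into queries.

**Theorem 2 (Sparse simulation).** *Let the pixel polarity be $1/4$. For every $q$ there is a random set $S$, whose law depends only on $q$, such that for every law of $(z,u)$,*
$$\mathbb E|S|\le\tfrac52D(q),\qquad V(q)\le\mathbb E_S\,R(S).$$

Intuitively, a sign with small conditional bias $b$ can be replaced by a real variable that has the same mean, has no larger second moment, and is nonzero with probability $O(b^2)$. The bias depends on the other signs, so the replacement could create new dependencies among them. We choose it so that no remaining coordinate gains Hellinger influence. The total influence at the start then pays for all the queries.

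**Theorem 3 (Luck is sparsity).** *Let the pixel polarity be $1/4$, and let $m>0$ and $0<c\le1$. If $R_m\le c^2/10$, then every sign-symmetric node satisfies*
$$\mathbb P(\mathrm{NC}(f)\ge c)\le 2^{17}c^{-6}e^{-c^2m/100}.$$
*Conversely, if a function of $m$ observed pixels has correlation $c$ with $z$, then some sign-symmetric node has $\mathbb P(\mathrm{NC}(f)\ge c)\ge2^{-m}$.*

A union bound, which needs no independence between nodes, gives the following.

**Corollary 1.** *In the same setting, let $m\ge1$. With probability at least $1-\eta$, any $n$ sign-symmetric nodes satisfy*
$$\max_j\mathrm{NC}(f_j)^2\le10R_m+\frac{100}{m}\log\frac{2^{17}nm^3}{\eta}.$$

### 4.1 Discussion and Remarks

**General latent trees.** Consider an HLTM with a balanced binary root and arbitrary categorical hidden variables, whose clean pixels lie $l$ levels below the root. Suppose each transition ignores its parent with probability at least $1-\theta$, independently across edges. A set of $m$ pixels is connected to the root with probability at most $m\theta^l$, so $R_m\le m\theta^l$. Under the noise of Theorem 3, luck is therefore doubly exponentially rare in $l$ for every such model.

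**The noise assumption.** Stronger noise is covered by absorbing the excess into $u$. We do not prove Theorems 2 and 3 for polarities near one. Also, the upper bound in Theorem 3 refers to clean pixels while its converse refers to observed ones. The next section has neither limitation.

## 5. Lucky Nodes in Hierarchical Latent Tree Models

In the SB-HLTM the root is a uniform sign. Each child equals its parent times an independent sign, whose mean is the *polarity* of the edge. Pixels are the leaves, at height zero. A node assigned to a latent sees only the pixels below it.

**Theorem 4 (The price of luck).** *Let $z$ be a latent at height $l\ge1$ in an SB-HLTM with arbitrary branching and polarities at most $\rho<1$ in absolute value. For $0<c\le1$, every sign-symmetric node assigned to $z$ satisfies*
$$\mathbb P(\mathrm{NC}(f)\ge c)\le2^{17}c^{-6}\exp\!\Big(-\frac{(1-\rho)^3}{40}\,c^2\rho^{-2l}\Big).$$
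*Suppose the tree is $d$-ary, all polarities equal $\rho$, and $d\rho^2>1$. Then there is $C=C(d,\rho)$ such that a linear node with i.i.d. Gaussian weights on these pixels satisfies*
$$\mathbb P(\mathrm{NC}(f)\ge c)\ge C^{-1}\exp(-Cc^2\rho^{-2l})\qquad\text{for }c\le1/C.$$

The condition $d\rho^2>1$ is the Kesten–Stigum threshold (Kesten and Stigum, 1966). Without it, even the best function of the pixels has correlation tending to zero with height (Bleher et al., 1995).

**Corollary 2.** *With probability at least $1-\eta$, any $n$ sign-symmetric nodes assigned to a latent at height $l$ satisfy*
$$\max_j\mathrm{NC}(f_j)\le C_\rho\,\rho^l\sqrt{l+\log(n/\eta)}.$$

### 5.1 Luck versus amplification in deep ReLU networks

Take the $d$-ary tree of depth $L$ with all polarities equal to $\rho$. We use the locally connected network of Tian et al., with $n$ nodes per latent and Gaussian initialization. Let $\psi$ be the ReLU. The input to the nodes at vertex $\mu$ is
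$$\phi_\mu=\frac{1}{\sqrt d}(x_i)_{i\in\mathrm{ch}(\mu)}\ \text{ at height one},\qquad
\phi_\mu=\sqrt{\frac{2}{dn}}\big(\psi(W_\nu\phi_\nu)\big)_{\nu\in\mathrm{ch}(\mu)}\ \text{ above it}.$$
All weights are independent $\mathcal N(0,1)$. The top layer has no ReLU, so the root nodes are $f_j=w_j^\top\phi$ with $\phi:=\phi_{\rm root}$.

Augmentation resamples everything except the root $z$. The Jacobian of the top layer is exactly the identity. By Theorem 3 of Tian et al., a large-batch step on the top layer under the simple contrastive loss is therefore
$$w_j\leftarrow(I+\alpha\,aa^\top)w_j,\qquad a:=\mathbb E[z\phi(x)],\tag{1}$$
where $\alpha>0$ is the learning rate and $aa^\top$ is the covariance operator for one node.

**Theorem 5 (Luck versus amplification).** *Fix $d$ and $\rho<1$ with $d\rho^2>1$. There is $c_0>0$ such that, if $n\ge L^{10}\rho^{-4L}$, the following hold with probability tending to one as $L\to\infty$.*

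**(a)** *At initialization, $\max_j\mathrm{NC}(f_j)\ge c_0\min\{1,\rho^L\sqrt{(\log n)/L}\}$.*

**(b)** *If only the top layer is trained by (1), then $\mathrm{NC}(f_j)$ converges to a limit of at least $c_0$ for every root node.*

By part (a) and Corollary 2, constant correlation first appears by luck at a width satisfying
$$\log\log n=2L\log(1/\rho)+O(\log L).$$
By part (b), training succeeds at $n=\lceil L^{10}\rho^{-4L}\rceil$, which is $O(L^{10}N^2)$ for $N=d^L$ pixels. At that width the luckiest root node starts with correlation $O(\sqrt L\rho^L)$. The operator succeeds because the direction $a$ pools many individually negligible selectivities.

### 5.2 Discussion and Remarks

**Shallow trees.** These statements concern growing depth. They are consistent with the large initial correlations that Tian et al. measure at depth five with polarities of at least $0.7$.

**Weight sharing.** Sign symmetry cannot be dropped. A one-channel linear convolutional network with random $\pm1$ weights has only $dL$ parameters. It computes the sum of the pixels with probability at least $2^{-dL}$, and this sum has constant correlation with the root when $d\rho^2>1$.

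## 6. Conclusion and Future Works

We have shown that under strong pixel noise, over-parameterization by a factor $n$ is worth only $O(\log n)$ pixels at initialization. On binary latent trees, luck costs doubly exponential width at every noise level, while amplification works at singly exponential width above the Kesten–Stigum threshold. Two questions remain open here: whether Theorem 2 holds for every pixel polarity below one, and whether the factor $\sqrt L$ between Corollary 2 and Theorem 5(a) can be removed.

## References

- Abbe, Boix-Adserà (2022). On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113.
- Abbe, Cornacchia, Hązła, Marquis (2022). An initial alignment between neural network and target is needed for gradient descent to learn. arXiv:2202.12846.
- Ben-David, Blais (2020). A tight composition theorem for the randomized query complexity of partial functions. arXiv:2002.10809.
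- Bleher, Ruiz, Zagrebnov (1995). On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.*
- Buzaglo, Harel, Shpigel Nacson, Brutzkus, Srebro, Soudry (2024). How uniform random weights induce non-uniform bias. arXiv:2402.06323.
- Cho, Saul (2009). Kernel methods for deep learning. *NeurIPS.*
- Daniely, Frostig, Singer (2016). Toward deeper understanding of neural networks. *NeurIPS.*
- Evans, Kenyon, Peres, Schulman (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*
- Frankle, Carbin (2019). The lottery ticket hypothesis. *ICLR.*
- Hadar, Liu, Polyanskiy, Shayevitz (2019). Communication complexity of estimating correlations. *STOC.*
- Hayou, Doucet, Rousseau (2019). On the impact of the activation function on deep neural networks training. *ICML.*
- Kesten, Stigum (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*
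- Li, Mossel (2025). Noise sensitivity and learning lower bounds for hierarchical functions. arXiv:2502.05073.
- Liang, Tran-Bach (2020). Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.
- O'Donnell (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- Polyanskiy, Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration.*
- Ren, Dandi, Krzakala, Lee (2026). Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
- Samorodnitsky (2016). On the entropy of a noisy function. arXiv:1508.01464.
- Tian, Yu, Chen, Ganguli (2020). Understanding self-supervised learning with dual deep networks. arXiv:2010.00578.

---

## A. Overall framework (Section 3)

We use the small-set expansion theorem (O'Donnell, 2014, Chapter 9). Let $A\subseteq\{\pm1\}^N$ have density $\alpha$, let $\epsilon\sim U$, and let $I$ contain each coordinate independently with probability $p$. Then
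$$\mathbb E\big[\mathbb P(\epsilon\in A\mid I,\epsilon_I)^2\big]=\sum_Sp^{|S|}\widehat{1_A}(S)^2\le\alpha^{2/(1+p)}.\tag{2}$$

### A.1 Theorem 1

*Proof.* Fix a deterministic $f$. For a given $\epsilon$, let $F=f(\epsilon\circ x)$ have mean $\bar F_\epsilon$ and standard deviation $\sigma_\epsilon$. Put
$$A=\{\epsilon:\sigma_\epsilon>0,\ \mathbb E[zF\mid\epsilon]\ge c\sigma_\epsilon\}.$$
By sign symmetry, it suffices to bound $U(A)$ by half the claimed quantity. The other half accounts for $-f$.

**Each cell is small.** For $j,k\in\mathbb Z$, let $A_{jk}$ consist of the $\epsilon\in A$ with
$$2^j\le\sigma_\epsilon<2^{j+1},\qquad k2^j\le\bar F_\epsilon<(k+1)2^j.$$
Write $\alpha_{jk}=U(A_{jk})$. If $q$ is uniform on a nonempty cell, then under $q$ we have $\mathbb E[zF]\ge c2^j$ and $\mathrm{Var}\,F\le5\cdot4^j$. Hence $V(q)\ge c^2/5$. Since $D(q)=\log(1/\alpha_{jk})$, we get $\alpha_{jk}\le e^{-\Lambda}$.

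**Two samples nearly identify the cell.** Fix $\epsilon\in A_{jk}$, and let $F,F'$ come from two independent inputs. Then
$$\mathbb E|F-F'|\ge\mathbb E|F-\bar F_\epsilon|\ge c\sigma_\epsilon,\qquad\mathbb E(F-F')^2=2\sigma_\epsilon^2.$$
By the Paley–Zygmund inequality, $|F-F'|\ge c\sigma_\epsilon/2$ with probability at least $c^2/8$. By Chebyshev's inequality, each of $F,F'$ is within $6\sigma_\epsilon/c$ of $\bar F_\epsilon$ except with probability $c^2/36$. So, with probability at least $c^2/16$, the pair $(F,F')$ lies in
$$B_{jk}=\{(t,t'):|t-t'|\ge c2^{j-1},\ |t-k2^j|\le13\cdot2^j/c,\ |t'-k2^j|\le13\cdot2^j/c\}.$$

If $(t,t')\in B_{jk}$, then $c|t-t'|/26\le2^j\le2|t-t'|/c$. This leaves at most $1+\log_2(52/c^2)\le7/c$ values of $j$, and for each of them at most $27/c$ values of $k$. Now draw $\epsilon\sim U$ and set $\beta_{jk}=\mathbb P((F,F')\in B_{jk})$. The overlap bound gives $\sum_{j,k}\beta_{jk}\le200/c^2$.

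**Summing the cells.** In each sample, the noise replaces each coordinate by a coin flip with probability $1-\rho$. Thus $(F,F')$ is a randomized function of $(I,\epsilon_I)$ with $p=1-(1-\rho)^2$. Cauchy–Schwarz and (2) give
$$\frac{c^2}{16}\alpha_{jk}\le\mathbb P\big(\epsilon\in A_{jk},\,(F,F')\in B_{jk}\big)\le\alpha_{jk}^{1/(1+p)}\beta_{jk}^{1/2}.$$
Put $\delta=(1-p)/(1+p)\ge(1-\rho)^2/2$. Rearranging,
$$\alpha_{jk}\le256c^{-4}\beta_{jk}\alpha_{jk}^\delta\le256c^{-4}\beta_{jk}e^{-\delta\Lambda}.$$
Summing gives $U(A)\le51200\,c^{-6}e^{-\delta\Lambda}\le2^{16}c^{-6}e^{-\delta\Lambda}$. ∎

## B. Luck is Sparsity (Section 4)

### B.1 Lemmas

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and let $B_b$ be the law of a sign with mean $b$. For a sign pattern $g\ne\mathbf 1$, define the *Hellinger influence* $h_g(q)$ as the squared distance $H^2$ between the laws of $y$ and $g\circ y$, where $y\sim q$.

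The cube splits into pairs $\{y,g\circ y\}$. If $b$ is the conditional bias within the sampled pair, then
$$h_g=2\,\mathbb E\big[1-\sqrt{1-b^2}\big],\qquad\mathbb Eb^2\le h_g\le2\,\mathbb Eb^2.\tag{3}$$
We write $h_i$ when $g$ flips only coordinate $i$. The definition and (3) also apply to joint laws with additional variables that the flip leaves unchanged.

**Lemma 1 (Noise converts cost to influence).** *Let $\epsilon\sim q$, and let $q'$ be the law of $y=\epsilon\circ\xi$, where the $\xi_i$ are independent signs of mean $\lambda\in(0,1)$. Then*
$$\sum_ih_i(q')\le\frac{4\lambda^2}{1-\lambda}D(q).$$

*Proof.* Let $I$ contain each coordinate independently with probability $p$, and put $\Phi(p)=\mathbb E_I[|I|\log2-\mathrm{Ent}(\epsilon_I)]$, where $\mathrm{Ent}$ is Shannon entropy. Differentiating,
$$\Phi'(p)=\sum_i\mathbb E_I\big[\log2-\mathrm{Ent}(\epsilon_i\mid\epsilon_{I\setminus i})\big].$$
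This is nondecreasing in $p$. Since $\Phi\ge0$ and $\Phi(1)=D(q)$, we have $\Phi'(\lambda)\le D(q)/(1-\lambda)$.

At $p=\lambda$, the vector $y_{-i}$ is a randomized function of $(I\setminus i,\epsilon_{I\setminus i})$. Also $\mathbb E[y_i\mid y_{-i}]=\lambda\,\mathbb E[\epsilon_i\mid y_{-i}]$. Jensen's and Pinsker's inequalities therefore give
$$\sum_i\mathbb E\big[\mathbb E[y_i\mid y_{-i}]^2\big]\le2\lambda^2\Phi'(\lambda).$$
Now apply (3). ∎

**Lemma 2 (A sparse replacement for a biased sign).** *There are laws $Q_b$ on $\mathbb R$, for $b\in[-1,1]$, such that $T\sim Q_b$ satisfies*
$$\mathbb ET=0.3b,\qquad\mathbb ET^2\le1,\qquad\mathbb P(T\ne0)=0.09\sqrt e\,b^2,$$
*and $H(Q_b,Q_{b'})\le H(B_b,B_{b'})$ for all $b,b'$.*

*Proof.* Put $\theta=0.3b$, and let $G\sim\mathcal N(-\frac34,\frac12)$ have density $\varphi$. Set $T=e^G/\theta$ with probability $\sqrt e\,\theta^2$, and $T=0$ otherwise. Since $\mathbb Ee^G=\mathbb Ee^{2G}=e^{-1/2}$, the first three claims hold.

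The square root of this law has two parts. The atom contributes $\sqrt{1-\sqrt e\,\theta^2}$. On the half-line with the sign of $\theta$, in the coordinate $s=\log|T|$, it is
$$e^{1/4}|\theta|\sqrt{\varphi(s+\log|\theta|)}.$$
This defines a curve in $L^2$ that is continuous at $\theta=0$ and differentiable elsewhere. We have $\langle\sqrt\varphi,(\sqrt\varphi)'\rangle=0$ and $\|(\sqrt\varphi)'\|^2=\frac12$. So for $|\theta|\le0.3$ the squared speed of the curve is
$$\frac{e\theta^2}{1-\sqrt e\,\theta^2}+\frac32\sqrt e\le0.288+2.474<\frac{25}{9}.$$
Consequently
$$H(Q_b,Q_{b'})\le\tfrac53\cdot0.3\,|b-b'|=\tfrac12|b-b'|=\mathrm{TV}(B_b,B_{b'})\le H(B_b,B_{b'}).\qquad∎$$

### B.2 Theorem 2

*Proof.* Factor the noise as $\xi=\xi'\circ\xi''$, with independent factors of means $5/6$ and $3/10$. Put $y=\epsilon\circ\xi'$, and let $h_i^0$ be the influences of its law. By Lemma 1,
$$\sum_ih_i^0\le\tfrac{50}{3}D(q).$$

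For $j=N,N-1,\dots,1$, define
$$Z_j=(y_1,\dots,y_{j-1},T_{j+1},\dots,T_N),\qquad b_j=\mathbb E[y_j\mid Z_j],$$
and draw $T_j\sim Q_{b_j}$ using fresh randomness. Set $S=\{j:T_j\ne0\}$. The construction uses only $q$, and $T$ is independent of $(z,u)$.

**Influences do not grow.** Fix $i<j$, and let $\tau$ flip $y_i$. Let $\zeta$ be the density of $Z_j$ with respect to a $\tau$-invariant measure. If we append to $Z_j$ a variable with conditional law $K_Z$, the influence of coordinate $i$ in the joint law is
$$2-2\int\sqrt{\zeta(Z)\zeta(\tau Z)}\,\Big(1-\tfrac12H^2(K_Z,K_{\tau Z})\Big).$$
For $(Z_j,y_j)$ we have $K_Z=B_{b_j(Z)}$, and for $(Z_j,T_j)$ we have $K_Z=Q_{b_j(Z)}$. By Lemma 2, replacing $y_j$ with $T_j$ does not increase this influence.

When coordinate $j$ is reached, its influence is therefore at most $h_j^0$. By (3), $\mathbb Eb_j^2\le h_j^0$. Hence
$$\mathbb E|S|\le0.09\sqrt e\cdot\tfrac{50}{3}D(q)\le\tfrac52D(q).$$

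**Prediction does not get worse.** Let $f$ be the multilinear extension of $v\mapsto\mathbb E[z\mid\epsilon\circ x=v]$, set to zero at points of probability zero. Define
$$F_j=f\big((y_1\xi''_1,\dots,y_j\xi''_j,T_{j+1},\dots,T_N)\circ u\big).$$
Each $T_j$ has conditional second moment at most one, so every $F_j$ is square-integrable.

Condition on $Z_j$, $\xi''_{<j}$, $z$ and $u$. Then $F_j$ and $F_{j-1}$ are the same affine function, evaluated at $y_j\xi_j''$ and at $T_j$ respectively. Both arguments have mean $0.3b_j$. The first has second moment one and the second has second moment at most one. Thus
$$\mathbb E[2zF_j-F_j^2]\le\mathbb E[2zF_{j-1}-F_{j-1}^2].$$
At $j=N$ the left side equals $V(q)$. Given $T$, the variable $F_0=f(T\circ u)$ depends only on $u_S$. Therefore $\mathbb E[2zF_0-F_0^2]\le\mathbb E_SR(S)$. ∎

### B.3 Theorem 3

*Proof.* Theorem 2 and Markov's inequality give
$$V(q)\le R_m+\frac{5D(q)}{2m}.$$
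So $V(q)\ge c^2/5$ forces $D(q)\ge c^2m/25$. Apply Theorem 1 with $\rho=1/4$, noting that $\frac9{32}\cdot\frac1{25}>\frac1{100}$.

For the converse, multiply the $m$ relevant pixels by independent uniform signs before applying the given function. All these signs are positive with probability $2^{-m}$. ∎

## C. Hierarchical Latent Tree Models (Section 5)

Unless stated otherwise, constants in this section depend only on $d$ and $\rho$.

### C.1 Lemmas

**Lemma 3 (Gaussian read-out).** *Let $\phi(x)$ be a feature vector with $a=\mathbb E[z\phi]\ne0$. Suppose $\mathrm{sd}(a^\top\phi)\le C_1\|a\|^2$ and $\mathrm{tr}\,\mathrm{Cov}(\phi)\le\tau^2$. Let $w\sim\mathcal N(0,I)$ and $t>0$. With probability at least $\frac12\mathbb P(\mathcal N(0,1)\ge t)$,*
$$\mathrm{NC}(w^\top\phi)\ge\frac{t\|a\|}{C_1t\|a\|+2\tau}.$$

*Proof.* Write $w=Ga/\|a\|+w_\perp$, where $G$ and $w_\perp$ are independent. Then $\mathbb E_x[z\,w^\top\phi]=G\|a\|$. By Markov's inequality, $\mathrm{sd}(w_\perp^\top\phi)\le2\tau$ with probability at least $1/2$. On this event, and when $G\ge t$, we have $\mathrm{sd}(w^\top\phi)\le C_1G\|a\|+2\tau$. The resulting ratio increases with $G$. ∎

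We will also use the following fact. Let $P,P'$ be independent uniform root-to-pixel paths, viewed as edge sets. If $d\rho^2>1$, then
$$\mathbb E\rho^{-2|P\cap P'|}\le\sum_{k\ge0}(d\rho^2)^{-k}\le C.\tag{4}$$

**The limiting kernel.** For standard Gaussians $G,G'$ with correlation $t$, let $\kappa(t)=2\,\mathbb E[\psi(G)\psi(G')]$. This function has a power series with nonnegative coefficients summing to one, and
$$\kappa'(t)=1-\frac{\arccos t}{\pi}$$
(Cho and Saul, 2009; Daniely et al., 2016). In particular, it is increasing, convex and 1-Lipschitz on $[-1,1]$, and $\kappa(t)>t$ for $t<1$.

Define $\Gamma_\mu(y)=\frac1d\sum_{i\in\mathrm{ch}(\mu)}y_i$ at height one, and $\Gamma_\mu=\frac1d\sum_{\nu\in\mathrm{ch}(\mu)}\kappa(\Gamma_\nu)$ above it. Write $y_S=\prod_{i\in S}y_i$ from now on. Expanding and using $y_i^2=1$, the root kernel is
$$\Gamma(y)=\sum_Sp(S)\,y_S,$$
where $p$ is a probability distribution on sets of pixels, invariant under tree automorphisms.

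**Lemma 4 (Spectrum of the kernel).**
$$1-p(\emptyset)\le CL^{-2},\qquad\sum_{|S|=1}p(S)\ge C^{-1}L^{-3},\qquad\sum_{S\ne\emptyset}p(S)\rho^{|S|}\le CL^{-3}.$$

*Proof.* Put $r_1=0$ and $r_{l+1}=\kappa(r_l)$, so that $r_l\to1$. Before reducing by $y_i^2=1$, the power series of $\Gamma$ has constant term $r_L$, and its linear coefficients sum to $\prod_{l<L}\kappa'(r_l)$. All coefficients are nonnegative. Hence
$$p(\emptyset)\ge r_L,\qquad\sum_{|S|=1}p(S)\ge\prod_{l<L}\kappa'(r_l).$$

Let $\xi$ have i.i.d. signs of mean $\rho$. For $\mu$ at height $l$, put $Y_l=1-\Gamma_\mu(\xi)$ and $e_l=1-\mathbb EY_l$. Then $e_L=\sum_Sp(S)\rho^{|S|}$, so the third sum in the lemma is at most $e_L-r_L$. Jensen's inequality gives $e_l\ge r_l$.

*Concentration.* The variable $Y_{l+1}$ is an average of $d$ independent copies of $\chi(Y_l)$, where $\chi(Y)=1-\kappa(1-Y)$. Here $\chi$ is increasing and $\chi(Y)/Y$ is decreasing. Chebyshev's association inequality, under the law size-biased by $Y$, gives
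$$\mathbb E\chi^2\,\mathbb EY\le\mathbb E[Y\chi]\,\mathbb E\chi,\qquad\mathbb E[Y\chi]\,\mathbb EY\le\mathbb EY^2\,\mathbb E\chi.$$
So applying $\chi$ does not increase the relative variance. Thus $v_l:=\mathrm{Var}(Y_l)/(\mathbb EY_l)^2$ satisfies $v_l\le Cd^{-l}$.

*Asymptotics.* On $[0,2]$ we have $\chi(Y)=Y-\beta Y^{3/2}+O(Y^2)$, with $\beta=2\sqrt2/(3\pi)$. Writing $\bar Y_l=\mathbb EY_l$, Jensen and Cauchy–Schwarz give
$$\bar Y_l^{3/2}\le\mathbb EY_l^{3/2}\le\bar Y_l^{3/2}\sqrt{1+v_l}.$$
Since $0<\bar Y_l\le1-r_l\to0$, it follows that
$$\bar Y_{l+1}^{-1/2}=\bar Y_l^{-1/2}+\beta/2+O\big(v_l+\bar Y_l^{1/2}\big).$$
This first gives $\bar Y_l^{-1/2}\sim\beta l/2$, and then $\bar Y_l^{-1/2}=\beta l/2+O(\log(l+1))$. The same argument with $v_l=0$ applies to $1-r_l$, which proves the first claim.

Next, $\kappa'(1-Y)=1-\frac32\beta\sqrt Y+O(Y)$. So for either $t_l=e_l$ or $t_l=r_l$,
$$\kappa'(t_l)=1-\frac3l+O\Big(\frac{\log(l+1)}{l^2}\Big).$$
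Since also $\kappa'(t_l)\ge\frac12$, we get $\prod_{l=k}^{L-1}\kappa'(t_l)=\Theta((k/L)^3)$, uniformly in $1\le k\le L$. This proves the second claim.

Finally, convexity, the Lipschitz bound and $\mathrm{sd}(Y_l)\le Cd^{-l/2}$ give
$$e_{l+1}-r_{l+1}\le\kappa'(e_l)(e_l-r_l)+Cd^{-l/2}.$$
Iterating, $e_L-r_L\le C\sum_kd^{-k/2}(k/L)^3\le CL^{-3}$. ∎

**Lemma 5 (The amplified feature).** *Let $d\rho^2>1$. Put $g(x)=\mathbb E[z'\,\Gamma(x\circ x')\mid x]$, where $(z',x')$ is an independent sample, and put $\gamma=L^{-3}\rho^{2L}$. Then*
$$\mathbb E[zg]\ge\gamma/C,\qquad\mathbb Eg^2\le C\gamma^2.$$

*Proof.* Let $J(S)$ be the set of edges with an odd number of pixels of $S$ below them. Then $\mathbb E[zx_S]$ equals $\rho^{|J(S)|}$ for odd $|S|$ and zero for even $|S|$. Hence
$$g=\sum_{|S|\text{ odd}}p(S)\rho^{|J(S)|}x_S,\qquad\mathbb E[zg]=\sum_{|S|\text{ odd}}p(S)\rho^{2|J(S)|}.$$
Keeping only singletons and using Lemma 4 proves the first bound.

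For odd $S,S'$, write $J=J(S)$ and $J'=J(S')$. Then $\mathbb E[x_Sx_{S'}]=\rho^{|J\triangle J'|}$, so
$$\mathbb Eg^2=\sum_{|S|,|S'|\text{ odd}}p(S)p(S')\rho^{2|J\cup J'|}.$$

A vertex with an odd number of pixels of $S$ below it has a child with the same property. So $J$ contains a root-to-pixel path. Choose one uniformly and call it $P$, and choose $P'\subseteq J'$ independently in the same way. The set $J\cup J'$ contains the bottom edge of every pixel of $S\cup S'$, and at most two of these edges lie in $P\cup P'$. Therefore
$$2|J\cup J'|\ge4L-2|P\cap P'|+|S|+|S'|-4.$$
By automorphism invariance, $P$ and $P'$ are independent and uniform under the weights $p(S)p(S')\rho^{|S|+|S'|}$. Using (4) and Lemma 4,
$$\mathbb Eg^2\le C\rho^{4L}\Big(\sum_{S\neq\emptyset}p(S)\rho^{|S|}\Big)^2\le C\gamma^2.\qquad∎$$

**Lemma 6 (Finite width).** *Let $\hat\Gamma_\mu(x,x')=\phi_\mu(x)^\top\phi_\mu(x')$. For $n\ge L$ and all $x,x',\mu$,*
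$$\mathbb E_W\big(\hat\Gamma_\mu(x,x')-\Gamma_\mu(x\circ x')\big)^2\le CL^3/n.$$

*Proof.* The error is zero at height one. For a child $\nu$ of $\mu$, write $A=\hat\Gamma_\nu(x,x)$, $A'=\hat\Gamma_\nu(x',x')$ and $r=\hat\Gamma_\nu(x,x')/\sqrt{AA'}\in[-1,1]$, with $r=0$ if $AA'=0$.

Given the lower weights, $\hat\Gamma_\mu$ is an average of $dn$ independent terms. Those coming from $\nu$ have mean $\sqrt{AA'}\,\kappa(r)$ and second moment at most $6AA'$. Taking $x=x'$, induction gives $\mathbb EA=1$ and $\mathbb EA^2\le(1+6/n)^L$. Hence $\mathbb E(A-1)^2\le CL/n$.

Since $|\kappa|\le1$ and $\kappa$ is 1-Lipschitz,
$$|\sqrt{AA'}\kappa(r)-\kappa(\Gamma_\nu)|\le|\hat\Gamma_\nu-\Gamma_\nu|+2|\sqrt{AA'}-1|.$$
Also $|\sqrt{AA'}-1|\le|A-1|+|A'-1|$, and the sampling error has $L^2$ norm at most $C/\sqrt n$. Each layer therefore adds at most $C\sqrt{L/n}$ to the $L^2$ error. ∎

### C.2 Theorem 4

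*Proof.* **Upper bound.** We need three properties of Hellinger influence.

1. *Subadditivity:* $h_{g\circ g'}\le h_g+h_{g'}$. Indeed, $h_g(q)$ is four times the squared norm of the projection of $\sqrt q$ onto the characters $y_S$ with $g_S=-1$. If $(g\circ g')_S=-1$, then $g_S=-1$ or $g'_S=-1$.
2. *Monotonicity:* multiplying by any independent random pattern does not increase $h_g$. This is data processing, since the multiplication commutes with $g$.
3. *Contraction:* multiplying by $g$ with probability $(1-\theta)/2$ multiplies $h_g$ by at most $\theta^2$. The bias $b$ in (3) becomes $\theta b$, and $s\mapsto1-\sqrt{1-s}$ is convex and vanishes at zero.

Let $g_\nu$ flip all pixels below vertex $\nu$. The input is $z$ times a product of independent edge noises, where the edge above $\nu$ applies $g_\nu$ with probability $(1-\rho_\nu)/2$. Let $q_k$ be the law of $\epsilon\sim q$ after the noise of the lowest $k$ layers of edges, and put
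$$M_k=\sum_{\nu\text{ at height }k}h_{g_\nu}(q_k).$$

Each bottom edge noise factors into a sign of mean $\rho$ and a further independent sign. So the input has pixel polarity $\rho$. The further signs do not increase $D$, so property 1 and Lemma 1 give $M_1\le4\rho^2D(q)/(1-\rho)$.

The pattern $g_\mu$ is the product of the patterns of the children of $\mu$. Properties 1–3 therefore give $M_{k+1}\le\rho^2M_k$.

Finally, $\epsilon\circ x$ has the law of $zy$ with $y\sim q_l$ independent of $z$. Thus $|\mathbb E[z\mid\epsilon\circ x]|$ is the absolute bias of $q_l$ within the pair $\{y,-y\}$. By (3),
$$V(q)\le M_l\le\frac{4\rho^{2l}}{1-\rho}D(q).$$
Theorem 1 now applies with $\Lambda=(1-\rho)c^2\rho^{-2l}/20$.

**Lower bound.** Take $\phi=x/\sqrt N$, where $N=d^l$. Then $\|a\|=\rho^l$ and $\mathrm{tr}\,\mathrm{Cov}(\phi)\le1$. By (4),
$$\mathbb E(a^\top\phi)^2=\rho^{4l}\,\mathbb E\rho^{-2|P\cap P'|}\le C\|a\|^4.$$
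Apply Lemma 3 with $\tau=1$ and $t=4c\rho^{-l}$. Its ratio is at least $c$ whenever $c\le1/(2C_1)$. The bound $\mathbb P(\mathcal N(0,1)\ge t)\ge C^{-1}e^{-t^2}$ completes the proof. ∎

### C.3 Theorem 5

*Proof.* Let $\hat\Gamma$ be the empirical root kernel. Since $n\ge L^{10}\rho^{-4L}$, we have $L^3/n\le\gamma^2/L$. By Lemma 6 and Markov's inequality, with probability tending to one over the lower layers,
$$\big\|\hat\Gamma(x,x')-\Gamma(x\circ x')\big\|_{L^2}=o(\gamma),\qquad\mathbb E_x|\hat\Gamma(x,x)-1|=o(\gamma),$$
where $x,x'$ are independent inputs. Condition on such lower layers.

We have $a^\top\phi(x)=\mathbb E[z'\hat\Gamma(x,x')\mid x]$, which is within $o(\gamma)$ of $g$ in $L^2$. Lemma 5 gives
$$\|a\|^2=\mathbb E[z\,a^\top\phi]\ge\gamma/C,\qquad\mathrm{sd}(a^\top\phi)\le C_1\|a\|^2.\tag{5}$$
Moreover, $\mathbb E\,\Gamma(x\circ x')=\sum_Sp(S)(\mathbb Ex_S)^2\ge p(\emptyset)$. By Lemma 4,
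$$\mathrm{tr}\,\mathrm{Cov}(\phi)=\mathbb E\hat\Gamma(x,x)-\mathbb E\hat\Gamma(x,x')\le CL^{-2}.$$

**(a)** Apply Lemma 3 with $\tau=C/L$ and $t=\sqrt{\log n}$. For large $n$, each root node succeeds independently with probability at least $n^{-2/3}$. So some node succeeds with probability tending to one. Its correlation is at least
$$C^{-1}\min\{1,Lt\|a\|\}\ge c_0\min\{1,\rho^L\sqrt{(\log n)/L}\}.$$

**(b)** Almost surely, $a^\top w_j\ne0$ for every $j$. Each update (1) multiplies the component of $w_j$ along $a$ by $1+\alpha\|a\|^2>1$ and fixes the orthogonal component. Hence $w_j/\|w_j\|\to\pm a/\|a\|$. By (5),
$$\mathrm{NC}(f_j)\longrightarrow\frac{\|a\|^2}{\mathrm{sd}(a^\top\phi)}\ge\frac1{C_1}.\qquad∎$$
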